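# Generic Uniqueness of Bilinear Mixture Matrix Factorization down to M + 1 Observations, and the Trade-off between Observations and Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilinear Mixture Matrix Factorization (BMMF) deals with $P$ observed signals, of $N$ samples each, which are linear combinations of $M$ real sources and of their pairwise products. There are thus $K=M(M+1)/2$ extended sources. Deville proved that this factorization is essentially unique under conditions which require $P\ge K$ and about $M^4/24$ samples. We reduce both requirements, for noiseless mixtures of $M\ge3$ sources and for almost all sources and mixing matrices. With enough samples, $M+1$ observations suffice, whereas $M$ do not. For $M<P\le K$, uniqueness fails when $(P-M)(N-K)<M(K-1)$, and it holds when this product is at least $(1+6/\sqrt M)^2M(K-1)$. For every $P>M$, we determine the minimum number of samples to within $2M+3$. We determine it exactly at both ends of the range: it is $(M+1)K-M+1$ for $P=M+1$, and $K+M+3$ for $P\ge K$.

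*Keywords:* nonlinear blind source separation, bilinear mixtures, underdetermined mixtures, matrix factorization, generic identifiability, uniqueness of decomposition

## 1. Introduction

The goal of blind source separation is to recover unknown signals from mixtures whose coefficients are also unknown [2]. Some applications lead to mixtures that contain products of the sources. An example is remote sensing, where light may be reflected by two materials in succession [12]. The sources are then reflectance spectra, the observations are pixels and the samples are spectral bands.

BMMF separates such mixtures by fitting the mixing model to the data, without independence, sparsity or nonnegativity constraints [3]. Its justification is the main theorem of Deville [4], according to which an exact fit restores the $M$ sources up to scale and permutation. That theorem needs an observation matrix of rank $K=M(M+1)/2$ and a number of samples of order $M^4$. Kervazo, Gillis and Dobigeon [9] singled out both requirements as limitations. They avoided them by assuming nonnegative data in which each source is observed alone. Other related work is discussed in Appendix A.

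This paper keeps the unconstrained setting of [4] and asks how much data it needs. Our first contribution concerns mixtures which are underdetermined with respect to the $K$ extended sources. We replace the rank condition by weaker assumptions, which almost all mixing matrices meet as soon as there are $P\ge M+1$ observations.

Our second and main contribution relates $P$ to the number $N$ of samples. For $M<P\le K$, counting parameters gives the necessary condition
$$(P-M)(N-K)\ \ge\ M(K-1).$$
For $M\ge 3$ and almost all sources and mixing matrices, we prove global uniqueness when this condition is met with $2M+3$ samples to spare, or with $5M$ observations to spare. For $P=M+1$ and for $P=K$, exactly one spare sample is needed.

Sections 2 and 3 set out the model and the separation principle. Section 4 contains the uniqueness analysis, whose longest proof is given in Appendix B. Section 5 considers approximate factorizations, and Section 6 concludes.

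## 2. Bilinear mixing model

We assume $M\ge3$ throughout. The real-valued observations are
$$x_i(n)=\sum_{j=1}^M a_{ij}s_j(n)+\sum_{1\le j<k\le M}b_{ijk}s_j(n)s_k(n),\qquad 1\le i\le P,\quad 1\le n\le N. \tag{1}$$
For a vector $z$ with $M$ entries, let $p(z)$ list the $Q=M(M-1)/2$ products $z_jz_k$ with $j<k$. Let $\phi(z)=(z,p(z))$, which has $K=M+Q$ entries. The source matrix $S$ has columns $s(n)$, and the extended source matrix $\widetilde S$ has columns $\phi(s(n))$. With $\widetilde A=[A\ \ B]$ containing the linear and quadratic coefficients, (1) becomes
$$X=\widetilde A\widetilde S. \tag{2}$$

## 3. Separating structure and separation principle

The separating structure consists of a real $P\times K$ matrix $\check A$ and a real $M\times N$ matrix $\check S_L$. The matrix $\check S$ is obtained by applying $\phi$ to each column $\check s(n)$ of $\check S_L$. BMMF seeks $\check A\check S=X$.

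We call the factorization (2) *essentially unique* if every solution of $\check A\check S=X$ satisfies
$$\check S_L=\Lambda\Pi S, \tag{3}$$
with $\Lambda$ invertible and diagonal and $\Pi$ a permutation matrix. When $\widetilde S$ has rank $K$, the matrix $\check A$ is then determined by $\Lambda\Pi$. No assumption is made about the competing solutions.

Theorem 1 of [4] proves essential uniqueness under two hypotheses:

- **(H1)** $X$ has rank $K$.
- **(H2)** The source vectors, together with all distinct monomials obtained as element-wise products of two extended source vectors, are linearly independent.

They force $P\ge K$ and $N\ge\binom{M+4}{4}-M^2-M-1$.

## 4. Uniqueness of decomposition

### 4.1. Notations

We set
$$R=\min(P,K),\qquad c=R-M,\qquad m=N-K,\qquad D=M(K-1)=(M+2)Q.$$
The number of data minus the number of parameters, scale factors excluded, is then
$$RN-(RK+MN-M)=cm-D. \tag{4}$$

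A matrix $\check S_L$ yields an exact factorization if and only if the row space of $\check S$ contains that of $X$. Redundant rows of $\widetilde A$ may therefore be deleted, and we take $P=R$ in the proofs. For the same reason, all matrices $\widetilde A$ of rank $K$ lead to the same solutions $\check S_L$.

Let $V$ be the complex space spanned by the $K$ monomials in $\phi$. We identify $\widetilde A$ with the mixing function $F=\widetilde A\phi\in V^R$, and $\check A$ with $\check F=\check A\phi$. The Jacobian matrix of $F$ is $dF$. The group of complex matrices $\Lambda\Pi$ is denoted by $\Gamma$.

"Generic" means outside a proper complex algebraic subset. Such a subset meets the real points in a set of Lebesgue measure zero. The real pairs $(\widetilde A,S)$ for which uniqueness holds form a semialgebraic set, so Fubini's theorem applies to it. We use the fibre dimension theorem, and the fact that a generically injective complex polynomial map has a rational inverse on the closure of its range [8].

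### 4.2. Assumptions

Hypothesis (H1) is replaced by the following two conditions on the mixing matrix.

**Assumption 1.** *There is $\kappa>0$ such that $\|F(z)\|\ge\kappa\|\phi(z)\|$ for all $z\in\mathbb C^M$.*

**Assumption 2.** *For generic $z\in\mathbb C^M$, the equality $F(z')=F(z)$ implies $z'=z$.*

**Lemma 1.** *Both assumptions hold if $\widetilde A$ has rank $K$. They hold for generic $\widetilde A$ if $P\ge M+1$.*

*Proof.* The first claim is clear, since $\phi$ is injective.

Let $R\ge M+1$, and let $\mathcal C$ be the Zariski closure of $\{\lambda\phi(z):\lambda\in\mathbb C,\ z\in\mathbb C^M\}$. It is a cone of dimension at most $M+1$. The pairs formed by a line of $\mathcal C$ through the origin and a matrix $\widetilde A$ vanishing on it have dimension at most $M+RK-R<RK$. A generic $\widetilde A$ thus vanishes at no unit vector of $\mathcal C$, and compactness gives Assumption 1.

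The triples $(\widetilde A,z,z')$ with $z\ne z'$ and $F(z)=F(z')$ have dimension $2M+RK-R<RK+M$. Their projection to the pairs $(\widetilde A,z)$ therefore lies in a proper algebraic subset. This gives Assumption 2. ∎

### 4.3. Identification of the mixing function from its range

**Lemma 2.** *Let $F$ meet Assumptions 1 and 2, and let $\check F\in V^R$. If the Zariski closure of $\check F(\mathbb C^M)$ contains $F(\mathbb C^M)$, then $\check F=F\circ g$ for some $g\in\Gamma$.*

*Proof.* The closures of both ranges are irreducible and have dimension at most $M$. That of $F$ has dimension $M$ by Assumption 2, so they coincide. Hence $\psi=F^{-1}\circ\check F$ is a dominant rational map from $\mathbb C^M$ to itself, with $F\circ\psi=\check F$. Wherever $\psi$ is defined, Assumption 1 yields
$$\|\phi(\psi(z))\|\le\kappa^{-1}\|\check F(z)\|\le C\|\phi(z)\|$$
for a constant $C$. The rational functions $\psi_j$ are thus locally bounded. By Riemann's extension theorem they are entire, hence polynomial.

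A polynomial bounded by $C\|\phi\|$ vanishes at $0$, has total degree at most two, and has degree at most one in each variable. It therefore belongs to $V$. This applies to every $\psi_j$ and to every $\psi_j\psi_k$ with $j\ne k$.

No $\psi_j$ is constant, and degrees add in products. So the $\psi_j$ are linear forms in pairwise disjoint, nonempty sets of variables. There are $M$ forms and $M$ variables, so $\psi\in\Gamma$. ∎

**Theorem 1.** *Let $\widetilde A$ be any real matrix meeting Assumptions 1 and 2, and let $N>K\operatorname{rank}\widetilde A$. Then (2) is essentially unique for almost all $S$.*

*Proof.* Deleting redundant rows preserves both assumptions, so let $R=\operatorname{rank}\widetilde A$. If $\check F\notin F\circ\Gamma$, the points $z$ with $F(z)\in\check F(\mathbb C^M)$ form a set of dimension at most $M-1$, by Lemma 2. Consider the pairs $(\check F,S)$ such that $\check F\notin F\circ\Gamma$ and all columns of $S$ lie in this set. They form a constructible set of dimension at most $RK+N(M-1)<MN$.

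For generic $S$, every exact factorization therefore has $\check F=F\circ g$ with $g\in\Gamma$. Assumption 2 then gives $g\check s(n)=s(n)$ for all $n$. The matrix $g$ is real, since $S$ and $\check S_L$ are real and have no zero row. ∎

Some condition on $\widetilde A$ is unavoidable. Suppose that $Bp(v)=0$ for a real vector $v$ with $v_j\neq0$ and another nonzero entry. This happens, for instance, when a source product is absent from all observations. Let $g$ be the identity matrix with column $j$ replaced by $v$. Then $F\circ g$ contains no square. So $g^{-1}S$ is a spurious solution whenever $S$ has rank $M$.

### 4.4. From first-order to global uniqueness

The proof of Theorem 1 draws one equation from each sample, although $c$ are available. To use them all, consider the map
$$\mu(F,S)=[F(s(1)),\dots,F(s(N))].$$
The kernel of its differential consists of the $G\in V^R$ and $t_1,\dots,t_N\in\mathbb C^M$ such that
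$$G(s(n))+dF(s(n))\,t_n=0,\qquad 1\le n\le N. \tag{5}$$

For $R>M$, we call the size $(R,N)$ *rigid* if this kernel has dimension at most $M$ at some pair $(F,S)$, and hence at a generic pair. If $(R,N)$ is rigid, so is $(R,N+1)$, because $dF$ is generically injective.

**Lemma 3.** *If $(R,N-1)$ is rigid, then the factorization with $N$ samples is essentially unique for almost all $(\widetilde A,S)$.*

*Proof.* Fix generic values of $F$ and of the first $N-1$ samples. Let $\mathcal F$ be the set of all complex factorizations of the corresponding $N-1$ columns of $X$. By rigidity and the fibre dimension theorem, $\dim\mathcal F\le M$.

No member of $\mathcal F$ has a zero source. Otherwise the $RM>M$ coefficients involving this source could be changed freely within $\mathcal F$. The scaling group $(\mathbb C^*)^M$ thus acts freely on $\mathcal F$. Being connected, it preserves each irreducible component. Each orbit is dense in its component, and two dense orbits must meet. So $\mathcal F$ consists of finitely many orbits. Let $F^1,\dots,F^k$ be the mixing functions of representatives of these orbits.

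If $F^a\notin F\circ\Gamma$, then Lemmas 1 and 2 show that $F(s(N))\notin F^a(\mathbb C^M)$ for generic $s(N)$. The last sample therefore eliminates all such orbits. Every remaining solution has $\check F\in F\circ\Gamma$, and we conclude as in Theorem 1. ∎

### 4.5. Rigid sizes

We also need a version of $\mu$ in which the last sample may be sent to infinity:
$$\mu_\varepsilon\big(\widetilde A,s(1),\dots,s(N-1),u\big)=\widetilde A\,\big[\phi(s(1)),\dots,\phi(s(N-1)),\ (\varepsilon u,p(u))\big]. \tag{6}$$
For $\varepsilon\ne0$, its last column is $\varepsilon^2F(u/\varepsilon)$. We call $(R,N)$ *rigid at infinity* if the kernel of $d\mu_0$ has dimension at most $M$ at some point.

**Lemma 4.** *The size $(R,N)$ is rigid in each of the following cases:*

1. *$c=Q$ and $m=M+2$;*
2. *$c>5M$ and $(c-5M)(m+1)\ge D$;*
3. *$c\ge2$ and $m\ge D/c+2M+2$;*
4. *$c=1$ and $m=D$.*

*In Cases 1 and 4, it is also rigid at infinity.*

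*Proof.* See Appendix B. ∎

### 4.6. Spurious solutions

**Lemma 5.** *If $c\le0$ or $cm<D$, then uniqueness fails for almost all $(\widetilde A,S)$.*

*Proof.* If $N\le K$, choose $\check S_L$ with first column $(1,0,\dots,0)^T$ and such that $\check S$ has rank $N$. This matrix factorizes every $X$. It violates (3) when $S$ has no zero entry.

If $N>K$, then $cm<D$ in both cases. Near a generic real pair, $\mu$ has constant rank, at most $RN$. By (4), its real fibre has dimension at least $M+D-cm>M$. Since $\widetilde S$ has rank $K$, the solutions satisfying (3) only form a set of dimension $M$. ∎

When $cm=D$, counting dimensions gives no answer. Real spurious solutions then arise from the identity $p(-u)=p(u)$.

**Lemma 6.** *If $cm=D$ and $(R,N)$ is rigid at infinity, then uniqueness fails on a nonempty open set of real pairs $(\widetilde A,S)$.*

*Proof.* By (4), $d\mu_0$ is onto at a generic real point $\theta_+$. We may assume that $u\ne0$ there and that the first $N-1$ samples span $\mathbb R^M$. Changing $u$ into $-u$ gives a point $\theta_-$ with the same image, at which $d\mu_0$ is also onto. The implicit function theorem provides a continuous real map $\check\theta(\theta,\varepsilon)$, defined near $(\theta_+,0)$, such that
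$$\check\theta(\theta_+,0)=\theta_-,\qquad \mu_\varepsilon(\check\theta)=\mu_\varepsilon(\theta).$$

Fix a small $\varepsilon\ne0$, and set $s(N)=u/\varepsilon$ and $\check s(N)=\check u/\varepsilon$. Then $\theta$ and $\check\theta$ factorize the same matrix $X$. Suppose that $\check S_L=gS$ for some matrix $g$. The first $N-1$ samples force $g$ to be close to the identity. This is impossible, because $\check u=gu$ is close to $-u$. Uniqueness thus fails for every $\theta$ close enough to $\theta_+$. ∎

### 4.7. Trade-off between observations and samples

**Theorem 2.** *Let $M\ge3$, $c=\min(P,K)-M$, $m=N-K$ and $D=M(K-1)$.*

**(a)** *If $c\le0$ or $cm<D$, then for almost all $(\widetilde A,S)$ the factorization (2) is not essentially unique.*

**(b)** *Let $c,m\ge1$. The factorization is essentially unique for almost all $(\widetilde A,S)$ if any one of the following conditions holds:*
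$$c\,(m-2M-3)\ge D,\qquad (c-5M)\,m\ge D,\qquad cm\ge\Big(1+\frac6{\sqrt M}\Big)^2D. \tag{7}$$

**(c)** *Let $P=M+1$ or $P\ge K$. The factorization is essentially unique for almost all $(\widetilde A,S)$ if and only if $cm>D$, that is,*
$$N\ge(M+1)K-M+1\quad\text{for }P=M+1,\qquad N\ge K+M+3\quad\text{for }P\ge K. \tag{8}$$
*For $P\ge K$ and $N\ge K+M+3$, almost every $S$ yields uniqueness simultaneously for all $\widetilde A$ of rank $K$.*

*Proof.* Part (a) is Lemma 5.

Under either of the first two conditions in (7), the size $(R,N-1)$ is rigid by Lemma 4, and Lemma 3 applies. Under the third one, put $y=\sqrt{cm}$. Since $D\ge M^3/2$, we have $y\ge\sqrt D+4M$. Moreover $2M+3\le3M$ and $\min(3Mc,5Mm)\le4My$. The larger of the first two left-hand sides in (7) is therefore at least $y(y-4M)\ge D$. This proves (b).

In (c), $D/c$ is an integer, equal to $D$ or to $M+2$. Cases 4 and 1 of Lemma 4 apply at $m=D/c$. Lemma 3 then gives uniqueness for $m>D/c$. Lemma 6 excludes $m=D/c$, and Lemma 5 excludes smaller values. The last statement follows from Section 4.1. ∎

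Theorem 2 is the main result of this paper. It shows that the parameter count $cm=D$ is asymptotically sharp as $M$ grows, uniformly over $M<P\le K$. Table 1 compares the exact values (8) with the requirements of [4].

| $M$ | Least $(P,N)$ allowed by (H1), (H2) | Theorem 2, $P=K$ | Theorem 2, $P=M+1$ |
|---|---|---|---|
| 3 | (6, 22) | (6, 12) | (4, 22) |
| 4 | (10, 49) | (10, 17) | (5, 47) |
| 10 | (55, 890) | (55, 68) | (11, 596) |

*Table 1: Numbers of observations and samples.*

Even with $M+1$ observations, the number of samples never exceeds the one required by (H2). The difference is $(M-1)(M-2)(M-3)(M+4)/24$. On the other hand, (H2) can be tested on given sources, whereas our exceptional sets of measure zero are not explicit. The theorem of [4] thus remains useful for certifying a particular data set.

## 5. Consequence for separation criteria

Practical BMMF methods minimize $\|X-\check A\check S\|_F$ [4]. On bounded parameter sets, this cost controls the separation error.

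**Theorem 3.** *Assume the conditions of Theorem 2(b), or (8). For almost all $(\widetilde A,S)$ and every compact set $\Theta$ of real pairs $(\check A,\check S_L)$, there is a constant $C$ such that, on $\Theta$,*
$$\inf_{\Lambda,\Pi}\|\check S_L-\Lambda\Pi S\|_F\le C\,\|X-\check A\check S\|_F.$$

*Proof.* The real fibre $\mu^{-1}(X)$ consists of the pairs $(F\circ g^{-1},gS)$ with $g\in\Gamma$ real. The rank of $d\mu$ is maximal at a generic pair, hence at every point of this fibre. The constant rank theorem gives the bound near each such point. Near any other point, the cost is bounded away from zero. Finitely many of these neighbourhoods cover $\Theta$. ∎

In particular, suppose that $X+\Delta$ is observed and that $\Theta$ contains the actual parameters. A global minimizer over $\Theta$ then has separation error at most $2C\|\Delta\|_F$. The constant depends on $\widetilde A$, $S$ and $\Theta$, and we do not estimate it.

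## 6. Conclusion and future work

For $M\ge3$ and almost all data following the bilinear model, BMMF needs neither an observation matrix of rank $K$ nor a quartic number of samples. With enough samples, $M+1$ observations suffice, and with $K$ observations, $K+M+3$ samples suffice. Neither number can be lowered.

For $M+1<P<K$, we have located the threshold only to within the margins in (7). We conjecture that $cm>D$ is the exact condition there too. Finding efficient algorithms near this threshold is also left open.

## Appendix A. Related analyses available from the literature

The closest result is Theorem 1 of [4]. The last step of Lemma 2 is a polynomial form of the argument used there. The algorithms of [9] run in polynomial time and tolerate noise, but they rely on nonnegativity and pure observations. The generic uniqueness conditions of Domanov and De Lathauwer [5] require a mixing matrix of full column rank and independently parametrized sources, so they do not cover extended sources.

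Several ideas used here come from other fields. Removing finitely many candidates with one more generic measurement is standard in algebraic compressed sensing [1], [7], and has a counterpart in rigidity theory [14]. The measurement counts of [1], [7] do not yield Lemma 4, because the $c$ equations attached to a sample are not independently chosen.

Equation (5) is an interpolation problem for a normal bundle. Such problems were studied by Landesman and Patel [10], and by Shang [13] for quadratic Veronese varieties of odd dimension. We do not use their results. Bounding a generic rank through a combinatorial limit is in the spirit of Draisma [6]. The colour-balancing argument of Section B.4 is classical [11].

## Appendix B. Proof of Lemma 4

### B.1. Method

We write $[M]=\{1,\dots,M\}$, $e_j$ for the unit vectors, and $G^{(2)}$ for the quadratic part of $G$. An *edge* is a pair $\{j,k\}\subset[M]$, identified with the monomial $z_jz_k$. The matrix $dp(u)$ is injective when $u$ has at least three nonzero entries, since the equations $t_ju_k+t_ku_j=0$ for $j\neq k$ then force $t=0$.

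Let $\mathcal G\subset V^R$ be the subspace in which $G_l$ has no term in $z_l$, for each $l\in[M]$. It has codimension $M$. By (5), it suffices to find $F$ and $N$ samples $z$, with each $dF(z)$ injective, such that the conditions
$$G(z)\in\operatorname{Im}dF(z) \tag{B.1}$$
force $G=0$ in $\mathcal G$. For rigidity at infinity, one of them is replaced by
$$G^{(2)}(u)\in\operatorname{Im}dF^{(2)}(u),\qquad\text{with }dF^{(2)}(u)\text{ injective}. \tag{B.2}$$

A homogeneous linear system with only the zero solution keeps this property under small changes of its coefficients. We may therefore rescale equations and replace them by their limits as the samples or $F$ degenerate. We also use the fact that a nonzero polynomial in a given space of dimension at most $\ell$ cannot vanish at $\ell$ generic points.

### B.2. A construction based on triples

Split $[M]$ into two sets $H$ and $L$. Colour the edges with at most $c$ colours, so that edges sharing a vertex have different colours. Suppose that each edge $e$ is given an ordered triple $(j,k,l)$ of distinct elements of $H$, such that:

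- either $e=\{j,k\}$, or $e\subset\{j\}\cup L$;
- the colour of $\{k,l\}$ does not occur at $j$.

The edge $e$ *uses* the colours occurring at $j$ and the colour of $\{k,l\}$. The *load* of a colour is the number of vertices at which it occurs plus the number of edges which use it.

**Lemma 7.** *If all loads are at most $m$, then $(R,N)$ is rigid. If moreover $L=\emptyset$, it is rigid at infinity.*

*Proof.* Let $q_i$ be the sum of the monomials of colour $i$, and $q=(q_1,\dots,q_c)$. Let $z^\eta$ be obtained from $z$ by multiplying the entries indexed by $L$ by $\eta\neq0$. Take $F(z)=(z,q(z^\eta))$, so that $dF$ is injective everywhere. After rescaling the unknowns $G_a$ with $a\in L$, condition (B.1) reads
$$G_{M+i}(z)=\sum_{a\in[M]}G_a(z)\,(\partial_aq_i)(z^\eta),\qquad 1\le i\le c. \tag{B.3}$$
We use three groups of samples. We let $\tau\to\infty$, then $\eta\to0$, then $\delta\to0$.

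*First group.* Take $z=\tau e_j$ for each $j\in[M]$. If $i$ is the colour of $\{j,a\}$, the limit of equation $i$ says that $G_a$ has no term in $z_j$. If $i$ does not occur at $j$, it says that $G_{M+i}$ has no term in $z_j$. These conditions do not depend on $\eta$.

*Second group.* For each edge $e$, with triple $(j,k,l)$, take $z=\tau u$, where
$$u=e_j+\delta e_k+\delta^2e_l+\delta^{-1}\sum_{a\in e\cap L}e_a .$$
As $\eta\to0$, the vector $u^\eta$ tends to $u^0=e_j+\delta e_k+\delta^2e_l$. Columns $j,k,l$ of $dp(u^0)$ span the coordinates $\{j,k\},\{j,l\},\{k,l\}$. As $\delta\to0$, any other column $a$ tends to the coordinate vector $\{j,a\}$. These $M$ edges have distinct colours. Hence $dq(u^\eta)$ is injective for small $\delta$ and sufficiently small $\eta$, and its image tends to the coordinate subspace of the colours used by $e$.

By (B.3), $G(\tau u)$ lies in the graph of $\tau\,dq(u^\eta)$. As $\tau\to\infty$, this becomes
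$$G^{(2)}(u)\in\{0\}\times\operatorname{Im}dq(u^\eta). \tag{B.4}$$
As $\delta\to0$, the entry of $p(u)$ indexed by $e$ dominates all others. In the limit, the monomial $e$ is thus absent from $G_1,\dots,G_M$. It is also absent from $G_{M+i}$, unless $e$ uses colour $i$.

*Third group.* The preceding $K$ samples give $G_1=\dots=G_M=0$, and leave at most $m$ monomials in each $G_{M+i}$. Equation (B.3) now reads $G_{M+i}(z)=0$, so $m$ generic samples force $G=0$.

When $L=\emptyset$, (B.4) is the same as (B.2). Leaving one sample of the second group at $\tau=\infty$ proves the last claim. ∎

### B.3. Cases 1 and 2

*Case 1.* Take $L=\emptyset$ and give each edge its own colour.

If $M=2\rho+1$, identify $[M]$ with $\mathbb Z_M$. For $1\le\sigma\le\rho$, give the edge $\{j,j+\sigma\}$ the triple
$$(j,\ j+\sigma,\ j+2\sigma). \tag{B.5}$$
Each vertex is a first entry $\rho$ times, and each edge appears once as $\{k,l\}$. Every load equals $2+2\rho+1=M+2$.

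If $M$ is even, identify $[M]$ with $\mathbb Z_{M-1}\cup\{\infty\}$. For $j\in\mathbb Z_{M-1}$, use the triples $(j,j+\sigma,\infty)$ with $1\le\sigma\le M/2-1$, and the triple $(j,\infty,j+1)$. Each finite vertex is a first entry $M/2$ times, and $\infty$ never is. Each edge containing $\infty$ appears $M/2$ times as $\{k,l\}$, and no other edge does. Every load again equals $M+2$.

*Case 2.* Let $\rho=\lfloor c/M-3/2\rfloor$ and $h=2\rho+1$. Since $5M<c\le Q$, we have $3\le h\le M$. Identify $H$ with $\mathbb Z_h$, so that $|L|=M-h$. Colour the edges as follows.

- Each edge inside $H$ has its own colour.
- Group the elements of $L$ in couples $(a,a')$. For each couple and each $j\in H$, the edges $\{j,a\}$ and $\{j+1,a'\}$ share a new colour. If an element is left over, its edges to $H$ receive $h$ new colours.
- Number the elements of $L$. The edges inside $L$ receive new colours according to the sum of their ends modulo $|L|$.

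This takes at most $hM/2+M\le c$ colours.

Allot to each $j\in H$ the edges $\{j,j+\sigma\}$ with $1\le\sigma\le\rho$, and the edges $\{j,a\}$ with $a\in L$. Share the edges inside $L$ as evenly as possible among the vertices of $H$. Each $j$ receives at most $\nu=\lceil Q/h\rceil$ edges, and $\nu\ge\rho$. Give these edges the triples (B.5), beginning with those inside $H$ and letting $\sigma$ run cyclically through $1,\dots,\rho$.

The three kinds of colours have loads at most $2+2\nu+\lceil\nu/\rho\rceil$, $4+2\nu$ and $|L|$, respectively. The first two are at most $h\nu/\rho+3\le Q/\rho+5$. The third is at most $M\le Q/\rho$.

It remains to check that $m\ge Q/\rho+5$. The hypothesis and $c\le Q$ imply $m+1\ge M$. Hence
$$\Big(c-\frac{5M}2\Big)(m-5)\ \ge\ (c-5M)(m+1)+\frac52M^2-6c\ \ge\ (M+2)Q+5Q-6Q\ \ge\ MQ.$$
Since $M\rho>c-5M/2$, the required inequality follows, and Lemma 7 applies.

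### B.4. Case 3

Steps 1 to 3 below are valid for every $c\ge1$.

We say that $\ell$ samples *resolve* a set $J\subset[M]$ if there are $F$, with $F_k=z_k$ for $k\in[M]\setminus J$, and $\ell$ samples at which $dF$ is injective, with the following property: conditions (B.1), together with $G_k=0$ for $k\in[M]\setminus J$, force $G=0$ in $\mathcal G$. Our aim is to resolve $[M]$.

Write $M=wc+r$ with $1\le r\le c$, and start from $J=\{1,\dots,r\}$.

**Step 1: a balanced colouring.** Say that the edge $\{j,l\}$ is *attached* at $j$ if $l\in J$. Colour the edges meeting $J$ with $c$ colours, so that those attached at any one vertex have different colours. The colouring by $j+l$ modulo $c$ shows that this is possible. Let $b_i$ be the number of vertices at which an edge of colour $i$ is attached. Then $\sum_ib_i=r(M-1)$. Choose a colouring minimizing $\sum_ib_i^2$.

Suppose that $b_i-b_{i'}\ge3$. Form the bipartite graph joining each edge of colour $i$ or $i'$ to the vertices at which it is attached. Its degrees are at most two, so its components are paths and cycles. Only the ends of paths contribute to $b_i-b_{i'}$, so some component contributes $1$ or $2$. Exchanging the two colours on this component keeps the colouring admissible and decreases $\sum_ib_i^2$, a contradiction. Therefore
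$$b:=\max(2,b_1,\dots,b_c)\le\frac{r(M-1)}c+2. \tag{B.6}$$

**Step 2: $J$ is resolved by $K+b\nu$ samples, where now $\nu=\lceil M/2\rceil+1$.** Take $F=(z,q(z))$, with $q_i$ the sum of the monomials of colour $i$. Condition (B.1) becomes
$$G_{M+i}(z)=\sum_{l\in J}G_l(z)\,\partial_lq_i(z). \tag{B.7}$$
For each $j\in[M]$, take $\nu$ samples $z=v+\tau e_j$, where the vectors $v$ are generic subject to $v_j=0$. Let $\tau\to\infty$. If $i$ is the colour of an edge $\{j,l\}$ attached at $j$, dividing (B.7) by $\tau^2$ gives
$$\partial_jG_l(v)=0. \tag{B.8}$$
For every other colour, dividing by $\tau$ gives
$$\partial_jG_{M+i}(v)=\sum_{l\in J}\partial_jG_l(v)\,\partial_lq_i(v). \tag{B.9}$$

Up to scale, the functional $f\mapsto\partial_jf(v)$ is a generic combination of the coefficients of the monomials divisible by $z_j$. To bound a rank from below, we may thus replace it by any one of these coefficients. We also recall that the edges among $a$ vertices can be allotted to their ends so that each vertex receives $\lfloor(a-1)/2\rfloor$ or $\lceil(a-1)/2\rceil$ of them: place the vertices on a circle and orient each edge along a shortest arc.

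Fix $l\in J$. Allot to each $j\ne l$ the monomials $z_j$ and $z_jz_l$, and its share of the edges in $[M]\setminus\{l\}$. Each $j$ receives at most $2+\lceil(M-2)/2\rceil=\nu$ monomials, and all monomials except $z_l$ are allotted. So (B.8) forces $G_l=0$.

Next, consider any $M-2$ vertices. Allot to each such $j$ the monomial $z_j$, its two edges to the excluded vertices, and its share of the internal edges. Each receives at least $3+\lfloor(M-3)/2\rfloor=\nu$ monomials. The functionals belonging to any $M-2$ vertices are therefore independent.

Since $b\ge2$, (B.9) imposes at least $(M-b)\nu$ independent conditions on each $G_{M+i}$. A further $K-(M-b)\nu$ generic samples in (B.7) force $G_{M+i}=0$. The total is $K+b\nu$.

**Step 3: $K$ more samples resolve $c$ more indices.** Let $J$ be any resolved set, and let $J'=J\cup L$ with $L\subset[M]\setminus J$ and $|L|=c$. Denote by $F'$ and $G'$ the rows indexed by $J\cup\{M+1,\dots,R\}$. There are $|J'|$ such rows. Resolving $J$ is an open condition, so we may perturb $F'$ to make it generic.

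Let $W(z)$ be the square Jacobian matrix of $F'$ with respect to the variables in $J'$. Where $W(z)$ is invertible, $dF(z)$ is injective. If $G_k=0$ for $k\in[M]\setminus J'$, condition (B.1) at such a point implies
$$G_l(z)=\big[W(z)^{-1}G'(z)\big]_l,\qquad l\in L. \tag{B.10}$$

Take $Q$ samples $z=\tau u$ with generic $u$. The matrix $W(\tau u)/\tau$ has an invertible limit, because $dp(u)$ is injective and $F'$ is generic. The right-hand side of (B.10) is thus $O(\tau)$. Dividing by $\tau^2$ gives $G_l^{(2)}(u)=0$, and hence $G_l^{(2)}=0$.

Take also the $M$ samples $z=\tau e_a$. Divide each column $k\ne a$ of $W(\tau e_a)$ by $\tau$. The columns then tend to the coefficient vectors of distinct monomials of $F'$, so the limit matrix is invertible. For $l\ne a$, the right-hand side of (B.10) is thus $O(1)$. Dividing by $\tau$ shows that $G_l$ has no term in $z_a$.

The limit system therefore forces $G_l=0$ for all $l\in L$. The samples resolving $J$ then force $G=0$, so $J'$ is resolved.

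**Step 4: the count.** Applying Step 3 $w$ times shows that $(R,N)$ is rigid whenever $m\ge wK+b\nu$. We have $\nu\le(M+3)/2$, $K-1=(M-1)(M+2)/2$ and $w+r/c=M/c$. With (B.6), this gives
$$wK+b\nu\ \le\ \frac Dc+w+\frac rc\cdot\frac{M-1}2+M+3 .$$
If $c\ge2$, then $w\le(M-1)/2$, and the right-hand side is at most $D/c+2M+2$.

### B.5. Case 4

Let $c=1$ and let $F$ be generic. By Section B.4, finitely many conditions (B.1) force $G=0$ in $\mathcal G$. Each of them is a single linear equation, since $\operatorname{Im}dF(z)$ is a hyperplane. We can thus extract from them a basis of the dual of $\mathcal G$. It consists of
$$\dim\mathcal G=(M+1)K-M=K+D$$
equations, which proves rigidity.

For generic $u$, the matrix $dF^{(2)}(u)$ is injective, so (B.2) is also a single equation. It is nontrivial on $\mathcal G$, because $G^{(2)}(u)$ ranges over all of $\mathbb C^R$. It can therefore replace one member of the basis, which proves rigidity at infinity. ∎
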